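# Two Background Items Make Mutual Hazard Networks Tractable, and One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual hazard networks are continuous-time Markov chains that describe how items, such as the mutations of a tumor, accumulate. They are usually learned from unordered sets observed at unknown times. Gotovos et al. (2021) proposed that many additional independent items can serve as a clock that makes time order recoverable. We determine how many such items are needed, and show that they change the computational complexity of the problem. With two, every network that satisfies explicit bounds and a gap condition can be learned in polynomial time, without sparsity or acyclicity. With one or none, fitting a network from the same class is NP-hard. So is finding the order of two items, even when polynomially many samples determine the answer. The gap condition holds for every finite interaction matrix after a small random perturbation of the base rates. Without it, the problem is NP-hard even given the observation times. We also show that $\lceil\log_2 n\rceil$ background items identify a generic chain on $n$ items with interactions of every order, which is optimal up to one item.

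## 1 Introduction

The order in which genetic alterations arise is a central object in the study of cancer progression, and models of this order have been proposed as tools for choosing therapeutic targets (Diaz-Uriarte et al., 2026). The order is rarely observed. A typical data set records which alterations each tumor carried when it was sampled, but neither their arrival times nor the age of the tumor.

A standard model for such data is the mutual hazard network (Schill et al., 2020), in which each item that is present multiplies the arrival rates of the others. Gotovos et al. (2021) showed that this model can be underspecified, and proposed to include independent items as a "background clock". They proved that the posterior of the observation time concentrates as the number $m$ of these items tends to infinity. Their experiments indicate that the learned time order improves as well. Their theorem leaves three questions open. Does any finite $m$ determine the network? Does the observation time itself determine it? And when the network is determined, can it be found efficiently?

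In this paper we answer these questions. We define a class of *regular* networks by bounds on the weights and two inequalities per pair of items. With two background items of unknown rates, every regular network can be learned in polynomial time (Theorem 1). With at most one, regular networks need not be identifiable, and learning them is NP-hard even when the data determine the answer (Theorem 3). Thus two items that interact with nothing can turn an intractable problem into a tractable one. Outside the regular class, even exact observation times remove neither the ambiguity nor the hardness (Theorem 4).

The same mechanism applies to two larger models. If alterations affect the rate at which a tumor is detected, the interactions are not identifiable, and Schill et al. (2024) choose among equivalent models by regularization. Two background items identify them in closed form (Proposition 1). If interactions of every order are allowed, as in the discrete-time model of Moen and Johnston (2023), logarithmically many background items identify all $n2^{n-1}$ rates (Theorem 2).

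Learning Bayesian networks with few parameters is known to be NP-hard (Chickering et al., 2004), also when a suitable network is promised to exist (Bhattacharyya et al., 2024). Continuous-time networks have no acyclicity constraint, and structure search with bounded in-degree is tractable from full trajectories (Nodelman et al., 2003). Our hardness comes from the unobserved order, and the learner may output any network. Computational benefits of additional dimensions are known for Gaussian mixtures (Anderson et al., 2014), and Radulescu et al. (2023) recover transition rates algebraically from complete waiting-time distributions. We know of no earlier result on the number of background items needed, or on their effect on computational complexity.

## 2 Problem setup

Let $V=\{1,\dots,n\}$, $n\ge2$. We consider a Markov chain $X_t$ on $2^V$ that starts at $\emptyset$ and gains one item at a time. We write $S+j$ and $S-j$ for adding and removing an item, and $i$, $ij$, $ijk$ for small sets. A *network* has base rates $w_j>0$, interaction weights $w_{ij}\ge0$, and transition and exit rates

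$$
q_{S\to S+j}=w_j\prod_{i\in S}w_{ij},\qquad \tilde q_S=\sum_{j\notin S}q_{S\to S+j}. \tag{1}
$$

In the usual notation $w_{ij}=e^{\theta_{ij}}$, and $w_{ij}=0$ means that $i$ blocks $j$. The transforms $R_s(S)=\int_0^\infty e^{-st}\,\mathbb P(X_t=S)\,dt$ are the unique solution of the balance equations

$$
(s+\tilde q_S)R_s(S)=\mathbf 1\{S=\emptyset\}+\sum_{j\in S}q_{S-j\to S}\,R_s(S-j). \tag{2}
$$

There are also $m$ *background items*. They arrive at independent exponential times with unknown rates $c_1,\dots,c_m$, independently of everything else. A sample lists all items present at an unobserved time $T$. Unless stated otherwise, $T\sim\mathrm{Exp}(1)$ is independent of the chain. For every set $I$ of background items we then have

$$
\mathbb P(X_T=S,\ \text{no item of } I \text{ is present})=R_{1+c(I)}(S),\qquad c(I)=\sum_{k\in I}c_k. \tag{3}
$$

A network is *$B$-bounded* if its base rates, background rates and nonzero weights lie in $[1/B,B]$. It is *$B$-regular* if, in addition, every pair with $w_{ij}+w_{ji}>0$ satisfies

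$$
|\tilde q_i-\tilde q_j|\ge\frac1B,\qquad |\tilde q_{ij}-\bar q_{ij}|\ge\frac1B,\qquad\text{where }\ \bar q_{ij}=\frac{w_{ij}\tilde q_j+w_{ji}\tilde q_i}{w_{ij}+w_{ji}}. \tag{4}
$$

Following Gotovos et al. (2021), we measure time order by the probability $\pi_{ij}$ that $i$ arrived before $j$, given that both were observed. A network *fits* if its distribution of samples is within total variation distance $n^{-3}$ of the true one. It must have $m$ background items, but need not be bounded or regular. We study two tasks, both given independent samples.

- **Fitting.** Output a network that fits.
- **Ordering.** We are given a pair $(i,j)$ and the promise that either every network that fits has $\pi_{ij}\ge0.9$, or every such network has $\pi_{ij}\le0.1$. Decide which is the case.

The promise excludes underspecification as a source of difficulty in the second task.

## 3 The value of two background items

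### 3.1 Warmup example

Let $m=2$, and put $x_0=0$, $x_1=c_1$, $x_2=c_1+c_2$. Define

$$
G_S(x)=\mathbb E\big[e^{-xT}\mathbf 1\{X_T=S\}\big].
$$

The value $G_S(x_k)$ is the probability of observing $S$ with the first $k$ background items absent. It can therefore be estimated by counting.

In this subsection we also allow the observation bias of Schill et al. (2024). In state $S$, observation occurs at rate $\omega_S=\prod_{i\in S}\omega_i$, with unknown $\omega_i>0$. Our basic model is $\omega_i\equiv1$. Without background items, this model is equivalent to an unbiased one with weights $w_{ij}/\omega_i$, as one sees by dividing all rates out of $S$ by $\omega_S$.

Put $\lambda_S=\omega_S+\tilde q_S$. Summing over paths gives

$$
G_\emptyset=\frac1{x+\lambda_\emptyset},\qquad G_i=\frac{\omega_iw_i\,G_\emptyset}{x+\lambda_i},\qquad G_{ij}=\frac{\omega_i\omega_jw_iw_j\,G_\emptyset}{x+\lambda_{ij}}\left(\frac{w_{ij}}{x+\lambda_i}+\frac{w_{ji}}{x+\lambda_j}\right). \tag{5}
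$$

The odds ratio of the pair is therefore

$$
H(x):=\frac{G_{ij}(x)G_\emptyset(x)}{G_i(x)G_j(x)}=\frac{w_{ij}(x+\lambda_j)+w_{ji}(x+\lambda_i)}{x+\lambda_{ij}}. \tag{6}
$$

However large the network is, this is a ratio of two affine functions. Such a function is determined by three values. Two background items supply three values, whereas one supplies only two.

**Proposition 1.** *Suppose that $\lambda_i\ne\lambda_j$ and $(w_{ij}+w_{ji})\lambda_{ij}\ne w_{ij}\lambda_j+w_{ji}\lambda_i$. Then $w_{ij}$ and $w_{ji}$ are given by fixed rational functions of the twelve probabilities $G_S(x_k)$, for $S\subseteq\{i,j\}$ and $k=0,1,2$.*

The formulas are in Appendix A. For $\omega_i\equiv1$, the hypotheses say that the two gaps in (4) are nonzero.

### 3.2 Learning in polynomial time

We return to an observation time independent of the chain. Equation (6) depends on the exponential distribution, but two items suffice much more generally. Fix $\kappa\ge0$. Assume that we can simulate the distribution of $T$, and that its density satisfies

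$$
p(t)\ge t^\kappa/B\quad\text{for }0<t\le1/B,\qquad\qquad \mathbb E[T^4]\le B. \tag{7}
$$

Exponential, gamma and Weibull distributions satisfy this for suitable constants.

**Theorem 1.** *Let $m=2$, let the network be $B$-regular, and assume (7). No other network with the same two items as background has the same distribution of samples. Moreover, for $\varepsilon,\delta\in(0,1)$, there is an algorithm that uses*

$$
(nB)^{O(1)}\,\varepsilon^{-2}\log(n/\delta)
$$

*samples and $\mathrm{poly}(n,B,1/\varepsilon,\log(1/\delta))$ time. With probability at least $1-\delta$, it finds all zero weights exactly and all other parameters within a factor $1\pm\varepsilon$. The exponents depend only on $\kappa$.*

The proof is in Appendix B. Once two candidate networks agree on single items, the difference of their curves $t\mapsto\mathbb P(X_t=ij)$ changes sign at most twice. A combination of $1$, $e^{-x_1t}$ and $e^{-x_2t}$ can match any such sign pattern, so the three observable averages detect the difference.

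The theorem solves both tasks of Section 2. Each transition rate is recovered within a factor $1+O(n\varepsilon)$. Coupling successive jumps then bounds the total variation distance between entire trajectories by $O(n^2\varepsilon)$. We can estimate $\pi_{ij}$ by simulating the learned network, since a pair that can occur at all is observed with inverse polynomial probability.

Regularity places no structural restriction on the interactions.

**Corollary 1.** *Fix arbitrary weights and background rates in $[1/B,B]$. Draw the base rates independently from densities on $[1/B,B]$ that are bounded by $B$. With probability at least $1-\delta$, the network is $(3n^2B^2/\delta)$-regular.*

Taking $B$ polynomial in $n$, every interaction matrix with $|\theta_{ij}|=O(\log n)$ becomes learnable in polynomial time after an inverse polynomial perturbation of the base rates.

### 3.3 Interactions of every order

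We now drop the product form in (1) and let all $n2^{n-1}$ transition rates be arbitrary positive numbers. By (3), $m$ background items can reveal $2^m$ values of each transform.

**Theorem 2.** *Let $T\sim\mathrm{Exp}(1)$. If $2^m\ge n$ and the background rates have distinct subset sums, then every chain outside a proper algebraic set is determined by its distribution of samples. If $2^m\le n/2$, then for any background rates, almost every chain shares its distribution with a continuum of others.*

The proof is in Appendix C. When $n$ is a power of two, the required number is exactly $\log_2n$.

### 3.4 Discussion

Theorem 1 assumes that we know which two items are independent. This is unnecessary when independent items are plentiful. Suppose that $m\ge3n+4$ and that the network on all $n+m$ items is regular. To estimate $w_{ij}$, split the remaining items into disjoint pairs and run the estimator of Appendix B with each pair as background. More than half of these pairs consist of two independent items, so the median estimate is accurate.

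The estimator uses only samples with at most two items of $V$, and the polynomial in Theorem 1 has high degree. The theorem establishes tractability. We do not claim that this estimator competes with likelihood methods on a few hundred samples.

## 4 Hardness with fewer background items

We return to $T\sim\mathrm{Exp}(1)$. Call a network *shallow* if no reachable state contains more than three items of $V$. The likelihood of data from a shallow network, and its gradient, can be evaluated exactly in polynomial time. The distribution also has polynomial support. Hence polynomially many samples give an empirical distribution within $n^{-3}/2$ of the truth, which suffices for both tasks if computation is unrestricted.

**Theorem 3.** *There is a constant $B$ such that the following holds for both $m=0$ and $m=1$. Unless $\mathrm{NP}=\mathrm{RP}$, neither fitting nor ordering can be solved in randomized polynomial time, with success probability $2/3$, on all shallow $B$-regular networks.*

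The proof, in Appendix D, has two further consequences. For $m\le1$, there are regular networks with identical distributions and opposite time orders. Also, given $n^8$ samples from the model itself, maximizing the average log-likelihood to additive accuracy $n^{-7}$ is NP-hard under randomized reductions.

We reduce from exact cover by triples. Each triple can run *forward* or *backward*, and the data force exactly one forward triple at every element. As in other hardness proofs for proper learning (Pitt and Valiant, 1988), the reduction must generate samples without knowing a solution. We arrange that all exact covers give the same explicit distribution.

### 4.1 No background items

Suppose that every two of three items occur together, but all three never do. By (1), the nonzero weights among them must form a directed cycle. Its direction determines which item supplies the probability flow into each pair, so it changes the three exit rates. We attach three auxiliary items to each element that bound its exit rate from above. These bounds can hold simultaneously only for an exact cover.

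### 4.2 One background item

In a regular network, one background item reveals the direction of such a cycle. We use instead a triple whose two states produce different transforms that agree at both observable points. The construction rests on the identity

$$
2(s+2)(s+\tfrac12)-s(s+8)=(s-1)(s-2). \tag{8}
$$

A background item of rate $1$ reveals only $s=1$ and $s=2$, where the right side vanishes. A second item supplies a point where it does not.

### 4.3 Known observation times

If the exit rates along a cycle are equal, its direction is invisible at every time. This shows that Theorem 1 needs some condition beyond boundedness.

**Theorem 4.** *There is a constant $B$ such that, unless $\mathrm{NP}=\mathrm{RP}$, neither fitting nor ordering with $m=0$ can be solved in randomized polynomial time on all shallow $B$-bounded networks, even if every sample comes with its observation time. Two such networks can have opposite time orders and the same distribution of $X_t$ for every $t$.*

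The proof is in Appendix E. Background items can be simulated from the observation time, so no number of them helps on these instances.

Our constructions use zero weights, but the hardness persists for finite $\theta_{ij}$. Replacing every zero by $\eta$ changes the rates out of each reachable state by $O(n\eta)$ in total. By coupling, it changes the distribution of a sample by $O(n\eta)$. For $\eta=e^{-\log^2n}$, polynomially many samples cannot detect the change.

## 5 Conclusion

For regular mutual hazard networks, two background items are necessary and sufficient for identifiability. Unless $\mathrm{NP}=\mathrm{RP}$, they are also necessary and sufficient for learning in polynomial time. Our lower bounds are worst-case results and use strong mutual exclusivity. They leave open whether dense networks with constant-size $\theta_{ij}$ can be learned efficiently without background items. It would also be useful to extend the estimator to samples with many items, and to an unknown distribution of observation times.

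## A Proof of Proposition 1

By (5), $x_k=1/G_\emptyset(x_k)-1/G_\emptyset(0)$. The function $L_i=G_\emptyset/G_i=(x+\lambda_i)/(\omega_iw_i)$ is affine, so

$$
\lambda_i=\frac{x_1L_i(0)}{L_i(x_1)-L_i(0)},
$$

and likewise for $j$. Put $\sigma=w_{ij}+w_{ji}$, $\tau=w_{ij}\lambda_j+w_{ji}\lambda_i$ and $\nu=\lambda_{ij}$. Then $H(x)=(\sigma x+\tau)/(x+\nu)$, and for $k=1,2$,

$$
D_k:=\frac{H(x_k)-H(0)}{x_k}=\frac{\sigma\nu-\tau}{\nu(x_k+\nu)}.
$$

By hypothesis $\sigma\nu\ne\tau$, so $D_1\ne D_2$. It follows that

$$
\nu=\frac{x_2D_2-x_1D_1}{D_1-D_2},\qquad \sigma=H(0)+D_1(x_1+\nu),\qquad w_{ij}=\frac{\nu H(0)-\sigma\lambda_i}{\lambda_j-\lambda_i},
$$

and $w_{ji}=\sigma-w_{ij}$. ∎

## B Proofs of Theorem 1 and Corollary 1

Put $K=3nB^3$. We write $y\lesssim z$ for $y\le K^{O(1)}z$, with an exponent depending only on $\kappa$. The following lemma is a quantitative form of a classical argument for Chebyshev systems (Karlin and Studden, 1966).

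**Lemma 1.** *Let $d\le2$ and $d<h\le5$. Let $\Delta(t)$ have Laplace transform $N(s)/\prod_{l=1}^h(s+\alpha_l)$, where $\alpha_l\in[0,K]$ and $N$ is a real polynomial of degree at most $d$. Let $0\le x_0<\dots<x_d\le K$ have gaps at least $1/K$. Under (7), every coefficient of $N$ is, in absolute value,*

$$
\lesssim\ \max_{k\le d}\big|\mathbb E[e^{-x_kT}\Delta(T)]\big|.
$$

*Proof.* Assume $N\ne0$. By Rolle's theorem, a nonzero solution of a constant-coefficient linear differential equation of order $h$ with real characteristic roots has at most $h-1$ real zeros, counted with multiplicity. This applies to $\Delta$. Expanding at $s=\infty$ gives

$$
\frac{N(s)}{\prod_l(s+\alpha_l)}=\sum_{r\ge0}\Delta^{(r)}(0)\,s^{-r-1}. \tag{9}
$$

Thus $\Delta$ vanishes to order at least $h-d-1$ at $0$. It therefore changes sign at $d'\le d$ points of $(0,\infty)$.

Choose a nonzero $\psi(t)=\sum_{k=0}^{d'}\beta_ke^{-x_kt}$ that vanishes at these points. By the same bound on zeros, they are simple zeros of $\psi$, and there are no others. Hence $\psi\Delta$ has constant sign on $(0,\infty)$, and

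$$
\mathbb E|\psi(T)\Delta(T)|\le\|\beta\|_1\max_k\big|\mathbb E[e^{-x_kT}\Delta(T)]\big|. \tag{10}
$$

Define $J_\Delta=\max_{r<h}K^{-r}|\Delta^{(r)}(0)|$ and $J_\psi=\max_{r\le d'}K^{-r}|\psi^{(r)}(0)|$. The functions $\Delta(u/K)/J_\Delta$ and $\psi(u/K)/J_\psi$ solve equations of order at most five with roots in $[-1,0]$ and initial data of norm one. These roots and initial data range over a compact set. On this set, the integral over $[0,1]$ of the absolute product of the two solutions against $u^\kappa$ is continuous. It is positive, because both solutions are nonzero analytic functions. So it is at least a constant $c_\kappa>0$, and (7) gives

$$
\mathbb E|\psi(T)\Delta(T)|\ge c_\kappa K^{-\kappa-2}J_\psi J_\Delta.
$$

Inverting a Vandermonde matrix of order at most three shows that $\|\beta\|_1\lesssim J_\psi$. By (9), the coefficients of $N$ are $\lesssim J_\Delta$. Combining these bounds with (10) proves the lemma. ∎

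*Proof of Theorem 1.* Fix a pair $i,j$, and let

$$
\xi=(c_1,c_2,w_i,w_j;\ w_{ij},w_{ji};\ \tilde q_\emptyset,\tilde q_i,\tilde q_j,\tilde q_{ij})\ \in\ \Xi:=[1/B,B]^4\times[0,B]^2\times[0,K]^4.
$$

We treat these ten coordinates as free parameters. Put $\sigma=w_{ij}+w_{ji}$, $\tau=w_{ij}\tilde q_j+w_{ji}\tilde q_i$ and $\nu=\tilde q_{ij}$. For every point of $\Xi$, define functions $P_\emptyset$, $P_i$, $P_{ij}$ of $t$ by the Laplace transforms

$$
\frac1{s+\tilde q_\emptyset},\qquad\frac{w_i}{(s+\tilde q_\emptyset)(s+\tilde q_i)},\qquad\frac{w_iw_j(\sigma s+\tau)}{(s+\tilde q_\emptyset)(s+\tilde q_i)(s+\tilde q_j)(s+\nu)},
$$

and define $P_j$ symmetrically. By (2), at the true parameters $P_S(t)=\mathbb P(X_t=S)$. Let $G(\xi)\in\mathbb R^{12}$ collect the values $\mathbb E[e^{-x_kT}P_S(T)]$.

Each $P_S$ is a sum of at most two terms. Each term is a monomial in the base rates and weights, multiplied by a convolution of at most three functions $e^{-qt}$ with $q\ge0$. The partial derivatives of $e^{-x_kt}P_S(t)$ in $\xi$ are therefore $\lesssim(1+t)^3$. By (7), $G$ is $K^{O(1)}$-Lipschitz on $\Xi$.

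We claim that, for the true $\xi$ and every $\xi'\in\Xi$,

$$
\|G(\xi)-G(\xi')\|_\infty\le\eta\quad\Longrightarrow\quad\text{the first six coordinates of $\xi$ and $\xi'$ differ by}\lesssim\eta. \tag{11}
$$

We proceed in three steps. After each step, we replace the coordinates of $\xi'$ just controlled by their true values. By the Lipschitz bound, the discrepancy in $G$ remains $\lesssim\eta$.

*The empty set.* We have $G_\emptyset(x_k)=L(\tilde q_\emptyset+x_k)$, where $L(y)=\mathbb Ee^{-yT}$. Integrating (7) over $(0,1/K)$ gives $-L'(y)\ge K^{-O(1)}$ on $[0,2K]$. This controls $\tilde q_\emptyset$, $c_1$ and $c_2$.

*Single items.* Apply Lemma 1 to $P_i-P_i'$, with $d=1$, $h=3$ and

$$
N(s)=w_i(s+\tilde q_i')-w_i'(s+\tilde q_i).
$$

The leading coefficient controls $w_i-w_i'$. The value $N(-\tilde q_i)=w_i(\tilde q_i'-\tilde q_i)$ controls the exit rate. The same holds for $j$.

*The pair.* Apply Lemma 1 to $P_{ij}-P_{ij}'$, with $d=2$, $h=5$ and

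$$
N(s)=w_iw_j\big[(\sigma s+\tau)(s+\nu')-(\sigma's+\tau')(s+\nu)\big].
$$

The leading coefficient gives $|\sigma-\sigma'|\lesssim\eta$. If $\sigma=0$, this proves (11), since weights are nonnegative. Otherwise,

$$
N(-\nu)=w_iw_j\,\sigma\,(\bar q_{ij}-\nu)(\nu'-\nu).
$$

Here $\sigma\ge1/B$, so the second gap in (4) gives $|\nu-\nu'|\lesssim\eta$. The coefficient of $s$ then gives $|\tau-\tau'|\lesssim\eta$. Finally, $w_{ij}=(\tau-\sigma\tilde q_i)/(\tilde q_j-\tilde q_i)$ and $w_{ji}=\sigma-w_{ij}$, so the first gap yields (11).

Any competing network lies in $\Xi$ after increasing $B$. Taking $\eta=0$ therefore proves identifiability.

For the algorithm, let $\eta=\varepsilon K^{-C}$ with a sufficiently large constant $C$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\delta))$ samples estimate the twelve probabilities of every pair within $\eta$, with probability $1-\delta/2$. Choose a grid in $\Xi$ whose image under $G$ approximates all of $G(\Xi)$ within $\eta$. The dimension is ten, so the grid has polynomial size.

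Evaluate $G$ on the grid within $\eta$ by simulating $T$. The variances are $K^{O(1)}$ by the fourth moment bound, so medians of sample means succeed in polynomial time with probability $1-\delta/2$. For each pair, return the grid point whose evaluation is closest to the empirical vector. It satisfies $\|G(\xi)-G(\xi')\|_\infty=O(\eta)$. By (11), the returned parameters have additive error below $\varepsilon/(2B)$. Setting estimated weights below $1/(2B)$ to zero completes the proof. ∎

*Proof of Corollary 1.* Fix a pair and condition on all base rates except $w_j$. Neither $\tilde q_j$ nor $\tilde q_{ij}$ depends on $w_j$, while $\tilde q_i$ is affine in it with slope $w_{ij}$. The two differences in (4) are therefore affine in $w_j$, with absolute slopes

$$
w_{ij}\ge\frac1B,\qquad\frac{w_{ij}w_{ji}}{w_{ij}+w_{ji}}\ge\frac1{2B}.
$$

The probability that either has absolute value below $\gamma$ is at most $6B^2\gamma$. Take $\gamma=\delta/(3n^2B^2)$ and a union bound over pairs. ∎

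## C Proof of Theorem 2

Since $R_s(\emptyset)=1/(s+\tilde q_\emptyset)$, the probabilities (3) determine the background rates. We thus know every $R_s(S)$ at $2^m$ distinct known values of $s$. For nonempty $S$, equation (2) becomes the linear system

$$
\sum_{j\in S}q_{S-j\to S}\,R_s(S-j)-\tilde q_S\,R_s(S)=sR_s(S).
$$

It has $|S|+1\le n$ unknowns if $S\ne V$. It has $n$ unknowns if $S=V$, since $\tilde q_V=0$. Every chain with the same distribution satisfies these systems, so it suffices to show that they generically have full column rank. Their minors are rational functions of the transition rates, defined at all nonnegative rates. We therefore need only one nonnegative example for each $S$.

Give the transitions $S-j\to S$ distinct positive rates $\alpha_j$. Give all other transitions between subsets of $S$ rate $1$, and all remaining transitions rate $0$. By symmetry, there is a positive function $g$ such that

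$$
R_s(S-j)=\frac{g(s)}{s+\alpha_j},\qquad R_s(S)=g(s)\left(\frac{|S|}s-\sum_{j\in S}\frac1{s+\alpha_j}\right).
$$

After scaling rows and performing column operations, the columns are $1/(s+\alpha_j)$, together with $1/s$ if $S\ne V$. This is a Cauchy matrix, which has full column rank when $2^m\ge n$.

For the converse, fix the background rates. By (3), inclusion–exclusion, and $\sum_SR_s(S)=1/s$, the distribution is determined by at most $2^m(2^n-1)$ rational functions of the rates. If $2^m\le n/2$, this is fewer than $n2^{n-1}$. Outside a proper algebraic set, the Jacobian has locally constant rank, and this rank is smaller than the number of parameters. The constant rank theorem gives a fiber of positive dimension through each such point. ∎

## D Proof of Theorem 3

### D.1 A restricted exact cover problem

An *exact cover* of a system of triples is a subfamily that contains each element exactly once. Two elements are *adjacent* if they share a triple. The next reduction is a variant of the standard route from one-in-three satisfiability to three-dimensional matching (cf. Dyer and Frieze, 1986).

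**Lemma 2.** *From a Boolean formula $\Phi$ we can construct, in polynomial time, a system of triples with the following properties.*

1. *Elements have colors $1,2,3$. Each triple has one element of each color, and each element $v$ lies in $d_v\in\{2,3\}$ triples.*
2. *Two triples share at most one element, and any three pairwise adjacent elements form a triple.*
3. *Each variable has a marked triple. As we range over exact covers, the indicators of the marked triples range over precisely the satisfying assignments of $\Phi$.*

*Proof.* Let $E(x,y,z)$ state that exactly one argument is true. Using auxiliary variables, write $\Phi$ as a conjunction of such constraints whose solutions project onto the satisfying assignments (Schaefer, 1978). We may assume that every variable occurs and that each constraint has distinct arguments. Indeed, $E(x,a,b)\wedge E(x',a,b)$ with fresh $a,b$ makes $x'$ a copy of $x$.

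For a variable with $k$ occurrences, take the prism formed by two cycles of length $4k$ with corresponding nodes joined. It is cubic and bipartite. Color the cycle edges alternately $1$ and $2$, and the joining edges $3$. Delete every fourth node of the first cycle, one for each occurrence. The remaining graph is connected.

Each deleted node leaves three dangling edges, one of each color. Call their surviving endpoints *ports*. All ports lie on one side of the bipartition, and each has exactly one dangling edge. For each constraint and each color, merge the dangling edges of its three occurrences into one element. The other elements are the intact edges. Each surviving node gives the triple of its incident elements. Mark one port per variable. Property 1 is immediate.

Covering the intact edges exactly once means choosing one side of the bipartition in each prism. Call a variable true if its ports are chosen. The merged elements then express exactly the constraints $E$, which proves property 3.

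A violation of property 2 gives a cycle of two or three distinct triples, linked by distinct elements. The links cannot all be intact edges, since prisms are simple and bipartite. So the cycle meets at least two prisms. It enters and leaves a prism at distinct ports, which are not neighbors. It therefore contains at least three triples from that prism alone, a contradiction. ∎

Assume that an exact cover exists. For each $m\in\{0,1\}$ we construct one network per cover, all with the same distribution. When $m=1$, the background rate is $1$. In both constructions:

- the family $\mathcal F$ of reachable states is closed under subsets;
- each item belongs to $O(1)$ members of $\mathcal F$;
- the base rates, the nonzero weights, and the numbers $r_s(S)=R_s(S)/R_s(\emptyset)$, for $S\in\mathcal F$ and $s\in\{1,\dots,m+1\}$, belong to a fixed finite set of positive rationals.

In particular, $R_s(S)=\Theta(1/n)$ on $\mathcal F$. We may assume that $n$ is large.

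### D.2 From approximate fits to local equations

**Lemma 3.** *Let $q'$ be the transition rates of any network whose distribution is within total variation distance $O(n^{-3})$ of such a target. For every $S\in\mathcal F$, each rate $q'_{S\to S+j}$ is $O(1)$, and the total rate from $S$ to states outside $\mathcal F$ is $O(n^{-2})$. For nonempty $S\in\mathcal F$ and $s\in\{1,\dots,m+1\}$,*

$$
(s+\tilde q'_S)\,r_s(S)=\sum_{j\in S}q'_{S-j\to S}\,r_s(S-j)+O(1/n).
$$

*Proof.* We have $R_1'(S)=R_1(S)+O(n^{-3})=\Theta(1/n)$. The jump $S\to S+j$ occurs before observation with probability $R_1'(S)q'_{S\to S+j}$. This is at most the probability of observing $j$, which is $O(1/n)$. The first claim follows.

A chain that leaves $\mathcal F$ never returns. So the total probability of leaving before observation is $O(n^{-3})$, which gives the second claim.

If $m=1$, then (3) gives $R'_{1+c'}(S)=R_2(S)+O(n^{-3})$, and hence

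$$
c'=1/R'_{1+c'}(\emptyset)-1/R'_1(\emptyset)=1+O(1/n).
$$

Divide (2) for the primed network by its transform at $\emptyset$. The last claim follows, because $\tilde q'_S=O(1)$ for nonempty $S\in\mathcal F$. ∎

By (1), every network also satisfies

$$
w_k\,q_{ij\to ijk}=q_{i\to ik}\,q_{j\to jk}. \tag{12}
$$

A *local system* consists of a bounded number of equations (12) and of balance equations from Lemma 3. In it, the error terms and all rates leaving $\mathcal F$ are set to zero. Its unknowns are nonnegative transition rates, including the base rates $w_k=q_{\emptyset\to k}$.

Only finitely many local systems occur below, up to relabeling. By Lemma 3, the rates of a network that fits are bounded and solve each of them up to $O(1/n)$. Any limit of such approximate solutions is an exact solution. By compactness, these rates lie within $o(1)$ of an exact solution of each local system, uniformly as $n\to\infty$. It therefore suffices to analyze exact solutions.

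### D.3 No background items

Write $r=r_1$, with $r(\emptyset)=1$. The *flow* of a transition $S\to S+j$ is $r(S)q_{S\to S+j}$, and $f_{ij}$ denotes the flow of $i\to ij$. The balance equation at a nonempty $S$ says that its inflow equals $r(S)$ plus its outflow.

**The distribution.** Each element is an item. For a triple $(v_1,v_2,v_3)$, listed by color, set

$$
r(v_1v_2)=1,\qquad r(v_2v_3)=2,\qquad r(v_1v_3)=3.
$$

In the *forward* state, these amounts flow along $v_1\to v_2\to v_3\to v_1$. In the *backward* state, they flow along the reverse cycle. The three elements send flows $(1,2,3)$ in the first case and $(3,1,2)$ in the second. These vectors differ in every coordinate.

Let $F_v$ be the total flow that $v$ sends when exactly one of its triples is forward. It is an integer between $3$ and $7$. Put $(\ell_1,\ell_2,\ell_3)=(1,2,3)$, and for $v$ of color $c$ set

$$
r(v)=F_v/\ell_c\ge1,\qquad W_v=r(v)+F_v\le14.
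$$

Give each element $v$ three private items $a,b,z$. With $A=10^4$, set

$$
r(a)=r(b)=r(z)=A,\qquad r(ab)=r(bz)=r(az)=A^2,
$$

$$
r(av)=r(bv)=1,\qquad r(abv)=1/W_v.
$$

The listed sets form $\mathcal F$, and the target distribution is proportional to $r$. It is computable without knowing a cover.

**Every cover gives a regular network.** Make the triples of the cover forward and the others backward. For each $v$, put

$$
f_{ab}=A^2+1/W_v,\qquad f_{bz}=f_{za}=A^2,\qquad f_{av}=f_{bv}=1.
$$

Set all other $f_{ij}$ to zero. Define $w_j=r(j)+\sum_kf_{jk}$ and $w_{ij}=f_{ij}/(r(i)w_j)$. These parameters give the stated flows and balance every singleton, with $w_v=W_v$.

A reachable pair $ij$ can gain $k$ only if $f_{ik}f_{jk}>0$. By Lemma 2, the only triangles formed by pairs in $\mathcal F$ are the original triples and the sets $abz$ and $abv$. The first two kinds are directed cycles. So the only transitions to three-item states are $ab\to abv$. By (12), each has flow $A^2\cdot A^{-1}\cdot A^{-1}/W_v=1/W_v$. The states $abv$ are absorbing. All balance equations at nonempty sets now hold, so the network is shallow and has the target distribution.

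The exit rates of $v,a,b,z$ are

$$
\ell_c,\qquad A+\frac{1+1/W_v}{A},\qquad A+\frac1A,\qquad A.
$$

They differ across every pair in $\mathcal F$, and all are at least $1$. Every pair in $\mathcal F$ has exit rate at most $A^{-2}$. Hence (4) holds with a constant $B$.

**Every fit gives a cover.** Consider the local system of an original triple. Equation (12) gives $f_{ik}f_{jk}=0$ for each of its elements $k$. So each element has at most one incoming arc of positive flow. Each of the three pairs needs at least one such arc. The arcs must therefore form a directed cycle, and the triple is forward or backward. In a network that fits, each triple is within $o(1)$ of one of these two states.

Now consider the local system of an element $v$, its triples and its private items. The same argument makes $abz$ a directed cycle. Thus $a$ and $b$ each send flow at least $A^2$, and $w_a,w_b\ge A+A^2$.

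Let $g_v,g_a,g_b$ be the flows into $abv$ that add $v,a,b$, respectively. Balance gives

$$
g_v+g_a+g_b=1/W_v\le1,\qquad f_{ab}+f_{ba}=A^2+g_v,
$$

$$
f_{av}+f_{va}=1+g_b,\qquad f_{bv}+f_{vb}=1+g_a.
$$

By (12),

$$
g_b=\frac{f_{ab}f_{vb}}{A\,r(v)\,w_b}\le\frac2A,\qquad g_a=\frac{f_{ba}f_{va}}{A\,r(v)\,w_a}\le\frac2A,\qquad g_v=\frac{f_{av}f_{bv}}{w_v}.
$$

Using $A=10^4$ and $W_v\le14$, we obtain

$$
w_v\le\frac{(1+2/A)^2}{1/W_v-4/A}<W_v+1.
$$

Let $F'_v$ be the integer flow that $v$ sends into its triples in their given states. Balance at $v$ gives $r(v)+F'_v\le w_v$, so $F'_v\le F_v$.

Each triple carries total flow $6$ in either state. Since an exact cover exists, $\sum_vF'_v=\sum_vF_v$. Hence $F'_v=F_v$ for every $v$. The forward and backward flows differ at each color, so exactly one triple at each element is forward.

### D.4 One background item

**Every cover gives a regular network.** Each element $v$ is an item and has one private item $z_v$. All base rates equal $\beta=1/64$. Within a triple, name the elements by color and write $u_{ij}=q_{i\to ij}=\beta w_{ij}$. The two states are as follows. The last three columns follow from (12).

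| | $u_{12}$ | $u_{21}$ | $u_{23}$ | $u_{32}$ | $u_{13}=u_{31}$ | $q_{12\to123}$ | $q_{23\to123}$ | $q_{13\to123}$ |
|---|---|---|---|---|---|---|---|---|
| forward | $1/4$ | $0$ | $1/8$ | $0$ | $1/16$ | $1/2$ | $0$ | $0$ |
| backward | $0$ | $1/2$ | $0$ | $1/16$ | $1/16$ | $0$ | $2$ | $0$ |

The contributions to the exit rates of the three elements are $(\frac5{16},\frac18,\frac1{16})$ in the forward state and $(\frac1{16},\frac12,\frac18)$ in the backward state. They differ in every coordinate.

Make the triples of the cover forward and the others backward. The total contributions at elements of colors $1,2,3$ are at most $\frac7{16},\frac98,\frac5{16}$. We can therefore choose $w_{vz_v}>0$ so that $\tilde q_v$ equals $2$, $8$ or $\frac12$, according to the color of $v$. This choice depends only on the color and on $d_v$. Put $w_{z_vv}=1$, so that $\tilde q_{z_v}=\beta$. All other weights are zero.

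By Lemma 2, the reachable states are the subsets of the triples and of the pairs $vz_v$. The singleton exit rates differ across every reachable pair, and all are at least $\beta$. This gives the first gap in (4), and the second gap for absorbing pairs. The remaining pairs have exit rate $\frac12$ or $2$, while their value of $\bar q_{ij}$ is $8$. So the network is shallow and $B$-regular for a constant $B$.

**The distribution does not depend on the cover.** This is immediate for the empty set, singletons, and the pairs $13$ and $vz_v$. For the other two pairs of a triple, (2) gives:

| | $r_s(12)$ | $r_s(23)$ |
|---|---|---|
| forward | $\dfrac{\beta}{4(s+2)(s+1/2)}$ | $\dfrac{\beta}{8s(s+8)}$ |
| backward | $\dfrac{\beta}{2s(s+8)}$ | $\dfrac{\beta}{16(s+2)(s+1/2)}$ |

By (8), the rows agree at $s=1,2$, and there $r_s(12)=4r_s(23)$. The value of $s\,r_s(123)$ is $r_s(12)/2$ in the forward state and $2r_s(23)$ in the backward state, so it agrees too. By (3), the joint distribution with the background item is explicit and independent of the cover.

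**Every fit gives a cover.** Regard $r(S)=(r_1(S),r_2(S))$ as a vector in $\mathbb R^2$. The balance equations at $12$, $23$, $13$ and $123$ are linear in the nine rates into these states.

The ratio of the two coordinates is $20/9$ for $r(12)$. For

$$
r_s(13)=\frac\beta{16s}\left(\frac1{s+2}+\frac1{s+1/2}\right)
$$

it is $40/13$. Thus the two equations at $123$ are independent, and confine the three rates into $123$ to a line. For each pair $ij$, the vectors $r(i)$ and $r(j)$ are independent, because the target exit rates differ. So $q_{ij\to123}$ determines $u_{ij}$ and $u_{ji}$.

The solutions of the linear equations therefore form the line through the forward and backward states. On this line,

$$
u_{12}=y/4,\qquad u_{32}=(1-y)/16,\qquad q_{13\to123}=0.
$$

Equation (12) requires $u_{12}u_{32}=0$. Hence $y\in\{0,1\}$, and the triple is forward or backward.

At an element $v$, the equations $(s+\tilde q'_v)r_s(v)=w'_v$ for $s=1,2$ force $\tilde q'_v$ to equal its target value. The two equations at $vz_v$ likewise fix $q'_{v\to vz_v}$, since $r(v)$ and $r(z_v)$ are independent. The total contribution of the triples at $v$ is thus the same as in an exact cover. It follows that exactly one of them is forward.

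### D.5 Completing the reduction

In both constructions, we can sample the target distribution in polynomial time, up to exponentially small error, without knowing a cover.

**Fitting.** Run a fitting algorithm on these samples. Declare a triple forward if the output has $q'_{v_1\to v_1v_2}>q'_{v_2\to v_1v_2}$. If $\Phi$ is satisfiable and the algorithm succeeds, the forward triples form an exact cover, and the marked triples give a satisfying assignment. We stop the computation at its polynomial time bound and accept only after checking the assignment. An unsatisfiable formula is never accepted. Hence $\mathrm{NP}=\mathrm{RP}$.

**Ordering.** In any network that fits, both $v_1$ and $v_2$ are observed with probability

$$
R_1(\emptyset)\big(r_1(v_1v_2)+r_1(v_1v_2v_3)+o(1)\big),
$$

where the second term is zero if $m=0$. If the triple is forward, the balance equations show that the jump $v_1\to v_1v_2$ accounts for a $1-o(1)$ fraction of this probability. If it is backward, the mutually exclusive jumps $v_2\to v_1v_2$ and $v_2v_3\to v_1v_2v_3$ do. So $\pi_{v_1v_2}$ is $1-o(1)$ for forward triples and $o(1)$ for backward triples.

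Suppose that $\Phi$ has exactly one satisfying assignment. All covers then agree on the marked triples. For each marked triple, the pair $(v_1,v_2)$ satisfies the promise of the ordering task, and its order gives the value of the variable. Repeating an ordering algorithm on fresh samples and taking majorities recovers the assignment, which we check. By Valiant and Vazirani (1986), a randomized polynomial-time algorithm that solves all uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$. ∎

It remains to justify the two consequences stated after Theorem 3. A formula with two satisfying assignments gives two regular networks with the same distribution and opposite orders on a marked triple.

For likelihood maximization, let $p$ be the target and $\hat p$ the empirical distribution of $n^8$ samples. Since $p$ has support of size $O(n)$,

$$
\mathbb E\,d_{\mathrm{KL}}(\hat p\,\|\,p)\le\mathbb E\,\chi^2(\hat p\,\|\,p)=O(n^{-7}).
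$$

Any network with distribution $p'$ whose average log-likelihood is within $n^{-7}$ of the supremum satisfies $d_{\mathrm{KL}}(\hat p\,\|\,p')\le d_{\mathrm{KL}}(\hat p\,\|\,p)+n^{-7}$. By the inequalities of Markov and Pinsker, with probability $0.99$ the distance between $p'$ and $p$ is $O(n^{-7/2})$. Such a network fits.

## E Proof of Theorem 4

Use the construction of Appendix D.3 with $(\ell_1,\ell_2,\ell_3)=(1,1,1)$. The bounds $r(v)\ge1$ and $W_v\le14$ still hold, and the distinctness of the $\ell_c$ was used only for regularity. So every cover gives a shallow bounded network, and every network that fits gives a cover.

Each element now has $\tilde q_v=1$ and $w_v=2r(v)$. If two adjacent elements are joined by the arc $u\to v$, then for all $s>0$,

$$
R_s(uv)=R_s(\emptyset)\cdot\frac{2r(u)}{s+1}\cdot\frac{r(uv)}{r(u)}\cdot\frac1s=R_s(\emptyset)\,\frac{2r(uv)}{s(s+1)}.
$$

This does not depend on the direction of the arc. All other transforms involve only base rates, singleton exit rates, and rates out of sets of private items. None of these depends on the cover.

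Thus $\mathbb P(X_t=S)$ is independent of the cover for every $t$ and $S$. For each of the $O(n)$ reachable states, it is a known multiple of a convolution of at most four exponentials with known rates. We can therefore sample $(T,X_T)$ to polynomially many bits of precision without knowing a cover. Both reductions of Appendix D.5 now apply to algorithms that receive the observation times. A formula with two satisfying assignments gives the final claim. ∎
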